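# Three Subjects per Interviewer Identify an Outcome Missing Not at Random

Claude

*Autonomous unpublished manuscript*

*Abstract:* Randomly deployed interviewers provide an instrumental variable (IV) for an outcome missing not at random. Existing theory requires that the effect of the IV on response can be learned, which is impossible when there are many interviewers and each meets only a few subjects. We ask how many subjects per interviewer are needed. Under a separable logistic response mechanism, with the outcome distribution, the selection bias function and the interviewer effects all unrestricted, the answer is three. With two, the outcome distribution is identified only up to an explicit one-parameter family. The logistic is the only continuous, strictly increasing distribution function that works as a link with three subjects, and for the probit and Heckman models no finite number suffices. For inference, we show that the exponentiated selection bias function minimizes a convex quadratic criterion that involves no interviewer effect. This gives a root-$n$ consistent, asymptotically normal estimator of the outcome mean. For a polytomous outcome we also find all moment restrictions of the model and attain the semiparametric efficiency bound.

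*Key words and phrases:* Incidental parameters, Instrumental variable, Interviewer effects, Missing not at random.

## 1. Introduction

When response depends on the outcome itself, the outcome is missing not at random (MNAR), and its distribution cannot be recovered without further structure. Since Heckman (1979), that structure has often come from an IV, which shifts response but is unrelated to the outcome. Sun et al. (2018) showed that an observed IV $Z$ identifies the distribution of an outcome $Y$ under the separable logistic mechanism
$$P(R=1\mid Y,Z)=\operatorname{expit}\{q(Z)+h(Y)\},$$
with $q$ and $h$ unknown. They estimated HIV prevalence in Mochudi, Botswana, using parametric working models and three characteristics of the interviewer as IVs. Other IV models and estimators are given by Tchetgen Tchetgen and Wirth (2017), Sun, Miao and Wickramarachchi (2023) and Zhang et al. (2025).

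What is randomized in such a survey is the interviewer, and recorded characteristics may explain little of an interviewer's persuasiveness. Applied work therefore often uses interviewer identity as the IV (Bärnighausen et al., 2011). Then $q$ has one parameter per interviewer, and with bounded workloads none of these can be estimated consistently (Neyman and Scott, 1948). The identification argument of Sun et al. (2018) is also lost, since it starts from the law of the observed data at each value of the IV. McGovern et al. (2015) report nonconvergence and small-sample bias with interviewer indicators, and propose a random effects version of Heckman's model.

The usual remedy in logistic models is to condition on a sufficient statistic (Rasch, 1960). Skinner and D'Arrigo (2011) do so for clustered nonresponse that is ignorable within clusters. Under MNAR the conditional likelihood cannot be evaluated, because its regressor $Y$ is missing for every nonrespondent.

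In this paper we show that three subjects per interviewer nevertheless identify the outcome distribution (Result 1), and that two do not (Result 2). The logistic link is the only one for which three suffice (Result 3). We then estimate the mean at rate $n^{-1/2}$ with $h$ nonparametric (Proposition 1), and efficiently when $Y$ is polytomous (Proposition 2). The analyst needs to know only which subjects shared an interviewer.

Several ideas are borrowed. Moment restrictions that are free of fixed effects are the subject of functional differencing (Bonhomme, 2012). Using other members of a group to form an instrument is the principle of jackknife IV estimation in linear models (Angrist, Imbens and Krueger, 1999). Result 3 is an MNAR counterpart of Chamberlain's (2010) characterization of the logit in two-period panels with observed regressors, and it begins from his convexity argument. Davezies, D'Haultfœuille and Mugnier (2023) treat longer panels, including efficiency. Proofs are collected in the Supplemental Appendix.

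## 2. Notation and Assumptions

There are $n$ interviewers, whose data are independent and identically distributed. Let $Z$ denote all attributes of an interviewer, none of which need be observed. The interviewer approaches $m$ subjects. For subject $j$ we see the response indicator $R_j$, and we see the outcome $Y_j\in\mathbb R^d$ only if $R_j=1$. The target is $\phi=E\{u(Y)\}$ for a given integrable function $u$, such as $u(y)=y$. We assume the following.

**(IV.1)** Exclusion restriction: given $Z$, the pairs $(Y_j,R_j)$ are independent and identically distributed, and the law $F$ of $Y_j$ does not depend on $Z$.

**(IV.2)** Separability: $\pi(y,Z):=P(R_j=1\mid Y_j=y,Z)=\operatorname{expit}\{Q+h(y)\}$, where $Q=q(Z)$ and $h$ are real valued and measurable.

**(IV.3)** Relevance: $Q$ is not almost surely constant.

Nothing else is assumed about $F$, $h$ or the law of $Q$. Write
$$\alpha=e^{h},\qquad C=e^{-Q},\qquad \pi(y,Z)=\frac{\alpha(y)}{\alpha(y)+C}.$$
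Multiplying $\alpha$ and $C$ by a common positive constant changes nothing. Let
$$\tilde\pi(Z)=\int\pi(y,Z)F(dy),\qquad \bar\pi(y)=E\{\pi(y,Z)\},$$
$$\bar r=E(R_1),\qquad \rho=P(R_2=1\mid R_1=1)=E(\tilde\pi^2)/\bar r .$$
Since $\operatorname{cov}(R_1,R_2)=\operatorname{var}(\tilde\pi)$, (IV.3) can be checked from the data.

Result 1 and Proposition 1 also allow workloads $m\ge3$ that vary with $Z$. Discrete covariates can therefore be handled stratum by stratum, using interviewers with at least three subjects in the stratum. This permits arbitrary interviewer–covariate interactions. Under random deployment and without such interactions, any covariates can instead be appended to $Y$.

## 3. Identification

Our starting point is the partial fraction identity
$$\pi(y,Z)\pi(y',Z)\{\alpha(y)-\alpha(y')\}=\alpha(y)\pi(y',Z)-\alpha(y')\pi(y,Z).\tag{3.1}$$
Its coefficients do not involve $Z$, and the product on the left is the probability that two subjects both respond.

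Suppose for the moment that $h$ is bounded, and choose the scale so that $E\{\alpha(Y)\}=1$. For a function $a$, define the observable quantity
$$H(a)=R_1\big[1+R_2\{a(Y_1)-a(Y_2)\}\big].$$
Multiplying (3.1) by an integrable $g(y)$ and integrating against $F\otimes F$ gives
$$E\{g(Y_1)H(\alpha)\mid Z\}=\tilde\pi(Z)\,E\{\alpha(Y)g(Y)\}.\tag{3.2}$$
The right side involves the unknown $F$. A third subject removes it, because $E\{(R_3-\rho)\tilde\pi(Z)\}=0$. Define
$$B(a,g)=\tfrac12E\big[(R_3-\rho)R_1R_2\{a(Y_1)-a(Y_2)\}\{g(Y_1)-g(Y_2)\}\big],$$
$$L(g)=E\{(\rho-R_3)R_1g(Y_1)\}.$$
By symmetry in subjects 1 and 2,
$$B(a,g)-L(g)=E\{(R_3-\rho)g(Y_1)H(a)\},\tag{3.3}$$
and by (3.2) this is zero at $a=\alpha$. Although the weight $R_3-\rho$ takes both signs, the form $B$ turns out to be positive definite modulo constants.

**Result 1.** *Suppose that (IV.1)–(IV.3) hold and $m\ge3$.*

*(a) The law $F$ is identified, and $h$ is identified $F$-almost everywhere up to an additive constant.*

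*(b) If $h$ is bounded, there is $\kappa>0$ such that $B(g,g)\ge\kappa\operatorname{var}\{g(Y)\}$ for all $g\in L^2(F)$. The minimizers of $\frac12B(a,a)-L(a)$ are the functions $\alpha+\text{constant}$. Among those that are positive and bounded away from zero, only $\alpha$ satisfies $E\{H(a)/a(Y_1)\}=\bar r$. Moreover,*
$$\phi=\bar r^{-1}E\{u(Y_1)H(\alpha)/\alpha(Y_1)\}.\tag{3.4}$$

Part (a) needs no smoothness, completeness or large support condition. It holds, for instance, when $Y$ and $Q$ each take two values.

**Example 1.** Let $Y$ be binary with prevalence $\phi\in(0,1)$, and put $J=R_1Y_1R_2(1-Y_2)$. Taking $g(y)=y$ in (3.3) and (3.2) identifies $\delta=\alpha(1)-\alpha(0)$ and $\beta=\phi\,\alpha(1)$:
$$\delta=-\frac{E\{(R_3-\rho)R_1Y_1\}}{E\{(R_3-\rho)J\}},\qquad \beta=\frac{E(R_1Y_1)+\delta E(J)}{\bar r}.$$
The normalization of $\alpha$ gives $\beta-\phi=\delta\phi(1-\phi)$, whose only root in $(0,1)$ is
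$$\phi=\frac{2\beta}{1+\delta+\{(1+\delta)^2-4\beta\delta\}^{1/2}}.$$

We next show that the third subject is needed. Fix any scale, and let $\underline\alpha$ and $\underline c$ be the essential infima of $\alpha(Y)$ and $C$. For $s>-\underline\alpha$ define
$$F_s(dy)=\frac{\alpha(y)+t_s\bar\pi(y)}{\alpha(y)+s}F(dy),\qquad t_s=s\,\frac{E[1/\{\alpha(Y)+s\}]}{E[\bar\pi(Y)/\{\alpha(Y)+s\}]}.$$

**Result 2.** *Suppose that (IV.1)–(IV.3) hold, $m=2$, and $h(Y)$ is not almost surely constant.*

*(a) For each $s\in(-\underline\alpha,\underline c]$, some model satisfying (IV.1)–(IV.3), with $(F_s,\alpha+s)$ in place of $(F,\alpha)$, has the same observed data law. If $s\neq0$ then $F_s\ne F$. If, in addition, $Y$ is scalar and integrable and $h$ is monotone, the two means differ.*

*(b) In any model satisfying (IV.1)–(IV.3) with the same observed data law, $e^h$ is proportional to $\alpha+s$ for some $s\ge-\underline\alpha$. The outcome law is determined by $s$, and equals $F_s$ when $s>-\underline\alpha$. If the support of $h(Y)$ has a finite limit point and $\underline c$ is not isolated in the support of $C$, then $s\le\underline c$.*

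Under the conditions in (b), this is the exact identified set, apart from its left endpoint. Whenever $h$ is bounded below or $Q$ is bounded above, pairs fail to identify $F$, however many values $Y$ takes.

**Example 2.** Let $Y$ be binary with $\phi=1/2$, $\alpha(0)=2$ and $\alpha(1)=1$, and let $C$ be uniform on $\{1,2\}$. Then $\bar\pi(0)=7/12$ and $\bar\pi(1)=5/12$. The prevalence under $F_s$ equals $27/58$ at $s=1$ and tends to $7/10$ as $s\downarrow-1$. With pairs, every prevalence between these values fits the data exactly. With triples, Example 1 gives $\delta=-2/3$, $\beta=1/3$ and $\phi=1/2$.

Sun et al. (2018) adopt the logit link for ease of presentation. With bounded workloads the choice is decisive. Let $G$ be a known continuous, strictly increasing map of $\mathbb R$ onto $(0,1)$. Let $\mathcal M_G$ be the model in which $Y$ is binary with $0<\phi<1$, (IV.1) and (IV.3) hold, and $\pi(y,Z)=G(Q+\zeta y)$ for an unknown $\zeta\in\mathbb R$.

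**Result 3.** *If $\phi$ is identified throughout $\mathcal M_G$ with workload $m$, then for every $\zeta$ some nonzero polynomial of degree at most $m-1$ vanishes on the curve*
$$\Gamma_\zeta=\{(G(q),G(q+\zeta)):q\in\mathbb R\}.$$
*For $m\le2$ no link $G$ gives identification throughout $\mathcal M_G$. For $m=3$ it holds if and only if $G(x)=\operatorname{expit}(a+bx)$ for some $a$ and some $b>0$.*

The requirement that $G$ map the whole line onto $(0,1)$ matters. It excludes the multiplicative nonresponse model of Zhang et al. (2025), in which $E(RY\mid Z)$ is affine in $\tilde\pi(Z)$ and linear IV reasoning applies.

**Example 3.** Suppose that the support of $Q$ has a finite limit point. Consider either of the following:

- the probit model $\mathcal M_\Phi$ with $\zeta\neq0$;
- Heckman's model $Y=1\{\varepsilon_1\le\mu\}$, $R=1\{\varepsilon_2\le Q\}$, where $(\varepsilon_1,\varepsilon_2)$ is standard bivariate normal with correlation $\varrho$, independent of $Q$, with $\mu\ne0$ and $0<|\varrho|<1$.

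If the law of $Q$ is unrestricted, then for every finite $m$ the identified set for $\phi$ contains an open interval around the true value.

## 4. Estimation and Inference

For a function of three subjects, let $\mathbb P_n$ denote its average over ordered triples of distinct subjects within each interviewer, and then over interviewers. We use the scale $E\{\alpha(Y)\}=1$ and write $\|\cdot\|$ for the norm of $L^2(F)$.

### 4.1 Weighted estimation with a nonparametric selection bias function

Let $\hat\rho=\mathbb P_n(R_1R_2)/\mathbb P_n(R_1)$. Define $\hat B$ and $\hat L$ by substituting $(\mathbb P_n,\hat\rho)$ for $(E,\rho)$. Let $\mathcal A_K$ be a $K$-dimensional linear space of functions of $y$ that contains the constants. The estimator has three steps.

1. Minimize $\frac12\hat B(a,a)-\hat L(a)$ over $\mathcal A_K$ to obtain $\hat a$. This requires solving a linear system.
2. Put $\hat\alpha=\hat a+\hat s$, where $\hat s$ is the largest root of $\mathbb P_n[H(\hat a)/\{\hat a(Y_1)+s\}]=\mathbb P_n(R_1)$.
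3. Put $\hat\phi=\mathbb P_n\{u(Y_1)H(\hat\alpha)/\hat\alpha(Y_1)\}/\mathbb P_n(R_1)$.

To describe the limit, let $\theta=E\{u(Y)/\alpha(Y)\}/E\{1/\alpha(Y)\}$, $e=(u-\theta)/\alpha$, and
$$D(g)=E\Big(e(Y_1)\Big[R_1R_2\{g(Y_1)-g(Y_2)\}-\frac{g(Y_1)H(\alpha)}{\alpha(Y_1)}\Big]\Big).$$
By (3.2), $D(1)=-\bar rE\{e(Y)\}=0$. When $h$ and $u$ are bounded, Result 1(b) and the Riesz representation theorem give a unique $\xi\in L^2(F)$ with
$$B(\xi,g)=D(g)\ \text{ for all } g\in L^2(F),\qquad E\{\xi(Y_1)H(\alpha)\}=0.\tag{4.1}$$
The Appendix shows that $\xi=\xi_0(\alpha)+u\,\xi_1(\alpha)$, with $\xi_0$ and $\xi_1$ infinitely differentiable on $(0,\infty)$. Hence $\xi$ is as smooth as $h$ and $u$.

**Proposition 1.** *Suppose that (IV.1)–(IV.3) hold, $m\ge3$, and $h$ and $u$ are bounded. Suppose also that*

*(i) $K=o(n^{1/2})$, and $\|g\|_\infty\le c_0K^{1/2}\|g\|$ on $\mathcal A_K$ for a constant $c_0$;*

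*(ii) $\alpha$ and $\xi$ lie within uniform distance $\epsilon_K=o(n^{-1/4})$ of $\mathcal A_K$.*

*Then $\hat\phi$ is well defined with probability tending to one, and $\hat\phi-\phi=\mathbb P_n\psi+o_p(n^{-1/2})$, where*
$$\psi=\bar r^{-1}\big[\{e(Y_1)-(R_3-\rho)\xi(Y_1)\}H(\alpha)-(\phi-\theta)R_1\big]$$
*satisfies $E(\psi\mid Z)=0$. Consequently $\sqrt n(\hat\phi-\phi)\xrightarrow{d}N(0,V)$, where $V$ is the variance of the within-interviewer average of $\psi$. The plug-in estimator of $V$ is consistent.*

Suppose that $Y$ has a density on $[0,1]^d$ bounded away from zero, and that $h$ and $u$ are Hölder of order $\gamma>d/2$. Then piecewise polynomials of sufficient degree on a regular grid satisfy (i) and (ii) whenever $n^{d/(4\gamma)}\ll K\ll n^{1/2}$. For polytomous $Y$, take $\mathcal A_K$ to be all functions. The proposition covers constant $h$, and it does not require interviewers' response rates to be bounded away from zero.

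### 4.2 Efficient estimation for a polytomous outcome

Let $m\ge3$ be fixed, and let $Y\in\{1,\dots,\ell\}$ have probabilities $f_y>0$. Let $\vartheta$ collect the $2\ell-2$ free coordinates of $(f,\alpha)$.

An interviewer's data reduce to the vector $N$ of respondent counts by outcome. Given $Z$, these are multinomial counts with probabilities $p_y=f_y\pi(y,Z)$, the remaining cell being nonresponse. Taking expectations under this multinomial law is a linear bijection from functions of $N$ to polynomials in $p$ of degree at most $m$. By (3.1),
$$P_{yy'}(p):=(\alpha_y-\alpha_{y'})p_yp_{y'}-\alpha_yf_yp_{y'}+\alpha_{y'}f_{y'}p_y=0 .$$

For each monomial of degree at most $m$ that involves at least two variables, fix one factorization $p_yp_{y'}M(p)$ with $y\ne y'$. Take the function of $N$ corresponding to $MP_{yy'}$, and stack these functions in a vector $U(N;\vartheta)$. Put $\Omega=E(UU^T)$ and $\Lambda=E(\partial U/\partial\vartheta^T)$.

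**Proposition 2.** *Suppose that (IV.1)–(IV.3) hold, the $\alpha_y$ are distinct, and $Q$ has at least $\ell m+1$ support points. Then the $\binom{m+\ell}{\ell}-\ell m-1$ components of $U$ form a basis of $\{T(N):E(T\mid Z)=0\}$. The semiparametric efficiency bound for $\vartheta$ is finite and equals $(\Lambda^T\Omega^{-1}\Lambda)^{-1}$. It is attained by*
$$\hat\vartheta-(\hat\Lambda^T\hat\Omega^{-1}\hat\Lambda)^{-1}\hat\Lambda^T\hat\Omega^{-1}\,n^{-1}\sum_{i=1}^nU(N_i;\hat\vartheta),$$
*where $\hat\vartheta$ comes from Section 4.1, and $\hat\Lambda$ and $\hat\Omega$ are sample averages evaluated at $\hat\vartheta$.*

For binary $Y$ there are $\binom m2$ restrictions on two parameters, so the model is already testable at $m=3$.

## 5. Conclusion

Under separable logistic nonresponse, interviewer identity is a usable IV even when no interviewer's effect can be estimated. Two subjects eliminate the interviewer effect, and a third supplies the instrument.

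The results rely on (IV.1), which rules out clustering of outcomes by interviewer within strata. They are asymptotic in the number of interviewers, and we have not studied finite-sample performance, which may be poor when interviewers differ little. We do not claim that the estimator of Section 4.1 is efficient for continuous outcomes. Result 3 gives a necessary condition for a link to work with some finite $m>3$, but we have not classified such links.

# Supplemental Appendix

Let $P_1(dy)=P(R_1=1,Y_1\in dy)=\bar\pi(y)F(dy)$. This measure is observed and has the same null sets as $F$. Put $v=\alpha/\bar\pi$, so that $dF=(v/\alpha)\,dP_1$. Asterisks mark a second model.

## Proof of Result 1

**(a)** For $W\in\{1,R_3\}$ put $w=E(W\mid Z)\in\{1,\tilde\pi\}$ and
$$k_W(y)=\frac{E\{w\,\pi(y,Z)\}}{\bar\pi(y)},\qquad k_W(y,y')=\frac{E\{w\,\pi(y,Z)\pi(y',Z)\}}{\bar\pi(y)\bar\pi(y')}.$$
These are the densities of $E(WR_1;Y_1\in dy)$ and $E(WR_1R_2;Y_1\in dy,Y_2\in dy')$ with respect to $P_1$ and $P_1\otimes P_1$. They are therefore observed. By (3.1),
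$$k_W(y,y')\{\alpha(y)-\alpha(y')\}-k_W(y')v(y)+k_W(y)v(y')=0 .$$

The two choices of $W$ give two linear equations for the vector $(\alpha(y)-\alpha(y'),v(y),v(y'))$. Tilt the law of $Z$ by $\pi(y,Z)$. Under the tilted law, $\tilde\pi$ and $\pi(y',Z)$ are strictly increasing functions of the nondegenerate variable $Q$, so their covariance is positive. This says that
$$k_{R_3}(y,y')/k_1(y,y')>k_{R_3}(y)/k_1(y).$$
The equations are thus linearly independent, and they determine the vector up to a scalar.

For a second model with the same observed law, it follows that $v^*(y)/v(y)=v^*(y')/v(y')$ for almost all pairs. So $v^*/v$ is a positive constant, which we rescale to one. Then $\alpha^*(y)-\alpha^*(y')=\alpha(y)-\alpha(y')$ for almost all pairs, so $\alpha^*=\alpha+s$ for a constant $s$. Hence $dF^*=\{\alpha/(\alpha+s)\}\,dF$, which has total mass one only if $s=0$.

**(b)** Write $\pi_q(y)=\operatorname{expit}\{q+h(y)\}$ and
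$$V_g(q)=\min_t\int(g-t)^2\pi_q\,dF .$$
Expanding the square shows that $\frac12E[R_1R_2\{g(Y_1)-g(Y_2)\}^2\mid Z]=\tilde\pi V_g(Q)$. Let $(Q',\tilde\pi')$ be an independent copy of $(Q,\tilde\pi)$. By the definition of $\rho$,
$$B(g,g)=E\{(\tilde\pi-\rho)\tilde\pi V_g(Q)\}=\bar r^{-1}E\big[1\{Q>Q'\}\,\tilde\pi\tilde\pi'(\tilde\pi-\tilde\pi')\{V_g(Q)-V_g(Q')\}\big].$$

Let $q>q'$, and let $t$ attain the minimum in $V_g(q)$. Then
$$V_g(q)-V_g(q')\ge\int(g-t)^2(\pi_q-\pi_{q'})\,dF\ge\inf_y\{\pi_q(y)-\pi_{q'}(y)\}\operatorname{var}\{g(Y)\}.$$
The infimum is positive because $h$ is bounded. Since $P(Q>Q')>0$, the lower bound on $B$ follows.

By (3.3), $L(\cdot)=B(\alpha,\cdot)$. The criterion therefore equals $\frac12B(a-\alpha,a-\alpha)$ plus a constant, which gives its minimizers. Next, $H(\alpha+s)=H(\alpha)$, so (3.2) yields
$$E\frac{H(\alpha+s)}{\alpha(Y_1)+s}=\bar r\,E\frac{\alpha(Y)}{\alpha(Y)+s}.\tag{S1}$$
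This is strictly decreasing in $s$ and equals $\bar r$ at $s=0$. Finally, (3.4) is the expectation of (3.2) with $g=u/\alpha$. ∎

## Proof of Result 2

Let $\nu$ be the law of $C$. For $x>0$ put $S(x)=E\{1/(x+C)\}$ and $\Psi=1/S$. Then $\bar\pi=\alpha S(\alpha)$ and $v=\Psi(\alpha)$. With $X=1/(x+C)$,
$$\Psi''(x)=2\{(EX^2)^2-EX\,EX^3\}/(EX)^3<0,$$
by the Cauchy–Schwarz inequality and (IV.3).

When $m=2$, the observed law is equivalent to the pair $(P_1,k)$, where $k(y,y')=k_1(y,y')$. Partial fractions give
$$k(y,y')=\Psi[\alpha(y),\alpha(y')].\tag{S2}$$
Square brackets denote divided differences, interpreted through derivatives at ties.

**(a)** Let $s\neq0$ and $t=t_s$. We construct the new interviewer distribution by a rank-one perturbation; (S3) below is the Aronszajn–Krein formula (Simon, 2005, Chapter 11). On $L^2(\nu)$ define the self-adjoint operator
$$(Aw)(c)=(c-s)w(c)+t\langle w,1\rangle,$$
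with domain $\{w:cw\in L^2(\nu)\}$. We claim that $\langle Aw,w\rangle>0$ for $w\ne0$.

Suppose first that $0<s\le\underline c$. Then $t>0$, and both terms of
$$\langle Aw,w\rangle=\int(c-s)w^2d\nu+t\langle w,1\rangle^2$$
are nonnegative. If both vanish, $w$ is supported on the single point $s$ and has integral zero, so $w=0$.

Suppose next that $-\underline\alpha<s<0$. The ratio $s/t$ is a weighted average of $\bar\pi(Y)$. Since $xS(x)$ is strictly increasing, $\bar\pi(Y)>|s|S(|s|)$, and hence $|t|S(|s|)<1$. The Cauchy–Schwarz inequality gives $\langle w,1\rangle^2\le S(|s|)\int(c+|s|)w^2d\nu$, and the claim follows.

The spectral measure $\nu^*$ of $A$ at the unit vector $1$ is therefore a probability measure on $(0,\infty)$. For $x>\max(0,-s)$ let $w=(A+x+s)^{-1}1$. Then $\langle w,1\rangle=S^*(x+s)$ and $(c+x)w(c)=1-t\langle w,1\rangle$. Dividing by $c+x$ and integrating gives $S^*(x+s)=\{1-tS^*(x+s)\}S(x)$, that is,
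$$\Psi^*(x+s)=\Psi(x)+t.\tag{S3}$$

In particular $\Psi^*$ is not affine, so $\nu^*$ is nondegenerate. Also $\alpha+t\bar\pi=\bar\pi\,\Psi^*(\alpha+s)>0$, and the choice of $t_s$ gives $F_s$ total mass one. The model $(F_s,\alpha+s,\nu^*)$ has
$$dP_1^*=\frac{\alpha+s}{\Psi^*(\alpha+s)}\,dF_s=\bar\pi\,dF=dP_1,$$
and it has $k^*=k$ by (S2) and (S3). So the observed laws agree.

The function $\omega=dF_s/dF-1=(t\bar\pi-s)/(\alpha+s)$ has mean zero. It is not almost surely zero, because $\bar\pi(Y)$ is not constant. If $h$ is monotone then so is $\bar\pi$, and there is $y_0$ for which $(y-y_0)\omega(y)$ does not change sign. This product cannot vanish almost surely, since $\omega$ would then be supported at $y_0$ with mean zero. Hence $E\{Y\omega(Y)\}\neq0$.

**(b)** For a triple $(y_1,y_2,y_3)$ write $\alpha_i=\alpha(y_i)$ and $k_{ij}=k(y_i,y_j)$. By (S2) for the second model, almost every triple satisfies
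$$k_{12}(\alpha_1^*-\alpha_2^*)+k_{23}(\alpha_2^*-\alpha_3^*)+k_{31}(\alpha_3^*-\alpha_1^*)=0 .$$
By (S2) for the first model, the left side equals
$$\Psi[\alpha_1,\alpha_2,\alpha_3]\,\{\alpha_1^*(\alpha_2-\alpha_3)+\alpha_2^*(\alpha_3-\alpha_1)+\alpha_3^*(\alpha_1-\alpha_2)\}.$$
The first factor is negative. By Fubini's theorem we may fix $y_2,y_3$ with $\alpha_2\ne\alpha_3$ and conclude that $\alpha^*=\lambda\alpha+s$ almost everywhere.

Strict concavity of $\Psi$ and $\Psi^*$ makes $k(y,y')$ strictly decreasing both in $\alpha(y)$ and in $\alpha^*(y)$. So $\lambda>0$, and we rescale to $\lambda=1$. Positivity of $\alpha^*$ gives $s\ge-\underline\alpha$. By (S2), $v^*=v+t$ for a constant $t$, so $dF^*=\{(v+t)/(\alpha+s)\}\,dP_1$. At most one $t$ gives total mass one, and it is $t_s$ when $s>-\underline\alpha$.

Finally, assume the two support conditions and let $s>\underline c$. Equation (S3) holds at the positive support points of $\alpha(Y)$, and hence for all $x>0$ by analyticity. Thus
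$$S(x)=\frac{S^*(x+s)}{1-tS^*(x+s)}.$$
The right side is meromorphic off $(-\infty,-s]$ and real on $(-s,\infty)$. It has at most one pole in that interval, because $S^*$ is strictly decreasing. By Stieltjes inversion, $\nu$ has at most one support point below $s$. Then $\underline c$ is isolated, a contradiction. ∎

## Proof of Result 3

**The algebraic condition.** Let $\mathbf m(x_0,x_1)\in\mathbb R^M$ list the monomials of degrees $1,\dots,m$, and put $\gamma_\zeta(q)=\mathbf m(G(q),G(q+\zeta))$. The observed law is a function of
$$E\,\mathbf m\big((1-\phi)G(Q),\,\phi G(Q+\zeta)\big)=D_\phi\,E\gamma_\zeta(Q),$$
where $D_\phi$ is an invertible diagonal matrix that is continuous in $\phi$.

Let $\mathcal H$ be the set of vectors $E\gamma_\zeta(Q)$, over all $\zeta$ and all nondegenerate laws of $Q$. If $x$ were interior to $\mathcal H$, then $D_{\phi'}^{-1}D_\phi x\in\mathcal H$ for all $\phi'$ near $\phi$, contradicting identification. So $\mathcal H$ has empty interior.

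Fix $\zeta_0$, and let $\mathcal V$ be the space of polynomials of degree at most $m$ that vanish on $\Gamma_{\zeta_0}$. The affine hull of $\gamma_{\zeta_0}(\mathbb R)$ has dimension $M-\dim\mathcal V$. If $\dim\mathcal V=0$, then $\mathcal H$ contains an open simplex, which is impossible.

Suppose that $\mathcal V$ is spanned by one polynomial $P$. Choose affine coordinates $(z,w)\in\mathbb R^{M-1}\times\mathbb R$ with $w\circ\mathbf m=P$, so that the affine hull is $\{w=0\}$. Choose $q_1,\dots,q_M$ with the $\gamma_{\zeta_0}(q_i)$ affinely independent. Only finitely many $x_0$ make $P(x_0,\cdot)$ identically zero. After moving $q_1$ slightly, we may assume that $G(q_1)$ is not one of them.

There is an open ball $\mathcal U\subset\mathbb R^{M-1}$ with the following property. For all $\zeta$ near $\zeta_0$, the relatively open simplex with vertices $\gamma_\zeta(q_i)$ contains the graph over $\mathcal U$ of an affine function $w_\zeta$. This function is continuous in $\zeta$, and $w_{\zeta_0}=0$.

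For $\zeta_1\neq\zeta_0$ close enough, $P(G(q_1),G(q_1+\zeta_1))\ne0$, so $w_{\zeta_1}$ is not identically zero. By the intermediate value theorem, $\mathcal H$ contains the nonempty open set
$$\{(z,w):z\in\mathcal U,\ w\text{ strictly between }0\text{ and }w_{\zeta_1}(z)\}.$$
This is again impossible.

Hence $\mathcal V$ contains two linearly independent polynomials. Their greatest common divisor has degree at most $m-1$, and by Bézout's theorem the two cofactors have finitely many common zeros. The divisor thus vanishes at all but finitely many points of $\Gamma_{\zeta_0}$, and by continuity at all of them.

**Workloads up to three.** For $\zeta>0$ let $T_\zeta(x)=G\{G^{-1}(x)+\zeta\}$. This extends to an increasing homeomorphism of $[0,1]$ with $T_\zeta(x)>x$ on $(0,1)$. Its graph is not contained in a line, which settles $m\le2$.

For $m=3$, Result 1 gives sufficiency of the logistic link. For necessity, the graph of every $T_\zeta$ lies on a conic. Fix $T=T_\zeta$, and note that its iterates are $T^j=T_{j\zeta}$.

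The conic cannot be a pair of lines. Otherwise $T$ would be piecewise linear with one break, and $T^2$ would have three different slopes. So all these conics are nondegenerate. It follows that $T$ is strictly concave, with slopes $\lambda\in(1,\infty]$ at $0$ and $\mu\in[0,1)$ at $1$.

Near zero, a graph on such a conic is of exact order $x$ or $x^{1/2}$. If $\lambda=\infty$, then $T^2(x)$ would be of order $x^{1/4}$, so $\lambda<\infty$. Likewise $\mu=0$ would make $1-T^2(x)$ of order $(1-x)^4$, so $\mu>0$. Thus $T$ is a smooth diffeomorphism of $[0,1]$.

The conic for $T^j$ passes through $(0,0)$ and $(1,1)$ with slopes $\lambda^j$ and $\mu^j$. Its equation is therefore
$$(\lambda^jx-y)\{1-y-\mu^j(1-x)\}=\eta_j(y-x)^2,\qquad y=T^j(x),\tag{S4}$$
for a constant $\eta_j$. For $x\in(0,1)$, consider the classical Koenigs limits
$$\sigma(x)=\lim_j\mu^{-j}\{1-T^j(x)\},\qquad \tau(x)=\lim_j\lambda^jT^{-j}(x).$$
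They are finite, because ratios of successive terms tend to one geometrically. Both sequences increase strictly, by strict concavity, so $\sigma(x)>1-x$ and $\tau(x)>x$. Also $\sigma\circ T=\mu\sigma$ and $\tau\circ T=\lambda\tau$.

Let $j\to\infty$ in (S4), first with $y$ fixed, and then with $x$ fixed after dividing by $(\lambda\mu)^j$. This gives
$$\{\tau(y)-y\}(1-y)=y^2\lim_j\eta_j,\qquad x\{\sigma(x)-(1-x)\}=(1-x)^2\lim_j\frac{\eta_j}{(\lambda\mu)^j}.$$
Both limits are therefore finite and positive. So $\lambda\mu=1$, and the limits have a common value $\eta$. Solving for $\sigma$ and $\tau$,
$$\sigma(x)\tau(x)=\eta+(1-\eta)^2x(1-x).$$

The left side is constant along each orbit of $T$, and orbits in $(0,1)$ are infinite. This forces $\eta=1$, so $\tau(x)=x/(1-x)$ and $\operatorname{logit}T(x)=\operatorname{logit}x+\log\lambda$. Thus $\operatorname{logit}G(q+\zeta)-\operatorname{logit}G(q)$ is free of $q$ for every $\zeta>0$. By continuity, $\operatorname{logit}G$ is affine. ∎

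## Proof of Example 3

Let $p_y(q)=P(R=1,Y=y\mid Q=q)$. In Heckman's model we may relabel $Y$ so that $\varrho<0$, and
$$p_1(q)=\int_{-\infty}^q\Phi\{(\mu-\varrho x)/(1-\varrho^2)^{1/2}\}\,d\Phi(x).$$
In both models, normal tail bounds give, as $q\to-\infty$,
$$\log p_0=-q^2/2+O(\log|q|),\qquad \log p_1=-aq^2/2+bq+O(\log|q|).$$
Here $(a,b)=(1,-\zeta)$ for the probit model and $(a,b)=(1,\mu\varrho)/(1-\varrho^2)$ for Heckman's. In each case $b\ne0$.

The ratio of any two distinct monomials in $(p_0,p_1)$ therefore tends to $0$ or $\infty$. Every nonzero polynomial has a dominant term, and so cannot vanish along the whole curve. By analyticity in $q$, it cannot vanish on the support of $Q$.

The supporting hyperplane theorem now shows that $E\,\mathbf m(p_0(Q),p_1(Q))$ is interior to the convex hull of $\{\mathbf m(p_0(q),p_1(q)):q\in\mathbb R\}$. It is then interior to the hull of finitely many of these points, and it remains so under a small change in $\phi$ (in Heckman's model, $\phi=\Phi(\mu)$). Writing it as a mixture of the perturbed points with positive weights gives a nondegenerate law of $Q$ that reproduces the observed data law. ∎

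## Proofs of Propositions

### The form of $\xi$

Both sides of the first equation in (4.1) are integrals against $g\,dF$. Equating the integrands gives
$$\xi(y)\,E\{(\tilde\pi-\rho)\tilde\pi\,\pi(y,Z)\}=e(y)\big[E\{\tilde\pi\,\pi(y,Z)\}-\bar r\big]+E\{\pi(y,Z)\,\Xi(Z)\},$$
where
$$\Xi(Z)=\int\{(\tilde\pi-\rho)\xi(y')-e(y')\}\pi(y',Z)F(dy')$$
is bounded. Each expectation is an infinitely differentiable function of $\alpha(y)\in(0,\infty)$. The one on the left is positive, since it is $\bar r$ times the covariance of $\tilde\pi$ and $\pi(y,Z)$ under the law of $Z$ tilted by $\tilde\pi$. Division gives the stated form. In particular, $\xi$ is bounded.

### Proof of Proposition 1

The argument follows the usual analysis of series estimators (Newey, 1997). Expectations of estimated functions hold the estimate fixed. Let $\alpha_K,\xi_K\in\mathcal A_K$ be the approximations in (ii), and put $r_n=(K/n)^{1/2}+\epsilon_K$. Then $r_n^2=o(n^{-1/2})$, $K^{1/2}r_n\to0$, and $\hat\rho-\rho=O_p(n^{-1/2})$.

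An orthonormal basis $b$ of $\mathcal A_K$ satisfies $E|b(Y)|^2=K$ and $|b(y)|^2\le c_0^2K$. Averaging within an interviewer does not increase second moments. Let $\chi$ be any nonrandom function of a triple, possibly depending on $n$, that is uniformly bounded. Chebyshev's inequality gives, uniformly over $g,g'$ in the unit ball of $\mathcal A_K$ and $j,l\in\{1,2\}$,
$$(\mathbb P_n-E)\{\chi g(Y_j)\}=O_p\{(K/n)^{1/2}\},\qquad(\mathbb P_n-E)\{\chi g(Y_j)g'(Y_l)\}=O_p(Kn^{-1/2}).\tag{S5}$$

*Step 1: the linear system.* By (S5) and Result 1(b), with probability tending to one, $\hat B(g,g)\ge(\kappa/2)\operatorname{var}\{g(Y)\}$ on $\mathcal A_K$. Since $\hat L(1)=0$, the minimizer $\hat a$ exists and is unique up to a constant, which does not affect $\hat\alpha$. Choose the constant so that $\hat g=\hat a-\alpha_K$ has mean zero under $F$. The normal equations are
$$\hat B(\hat g,g)=-\mathbb P_n\{(R_3-\hat\rho)g(Y_1)H(\alpha_K)\},\qquad g\in\mathcal A_K .$$
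With $(E,\rho)$ in place of $(\mathbb P_n,\hat\rho)$, the right side is $B(\alpha-\alpha_K,g)$. By (S5) it is therefore $O_p(r_n)\|g\|$, uniformly in $g$. Taking $g=\hat g$ gives $\|\hat g\|=O_p(r_n)$, and so $\|\hat a-\alpha\|_\infty=o_p(1)$.

*Step 2: the constant.* The left side of the equation for $\hat s$ converges in probability to (S1), uniformly over $s\ge-\frac12\inf\alpha$. Uniformity holds because the functions involved are uniformly Lipschitz there and are $O(1/s)$ at infinity. So, with probability tending to one, the largest root exists, and $\hat s=o_p(1)$.

Put $\Delta=\hat\alpha-\alpha=(\hat g+\hat s)+(\alpha_K-\alpha)$ and $t_n=r_n+|\hat s|$. Apply (S5) to the first summand and Chebyshev's inequality to the second. This gives
$$\|\Delta\|^2+\mathbb P_n\Delta(Y_1)^2=O_p(t_n^2),\qquad(\mathbb P_n-E)\{\chi\Delta(Y_j)\}=O_p(r_nt_n).\tag{S6}$$

For bounded $w$, let $D_w$ be $D$ with $w/\alpha$ in place of $e$. Since $\|\Delta\|_\infty=o_p(1)$, Taylor expansion and (S6) yield
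$$\mathbb P_n\frac{w(Y_1)H(\hat\alpha)}{\hat\alpha(Y_1)}=\mathbb P_n\frac{w(Y_1)H(\alpha)}{\alpha(Y_1)}+D_w(\Delta)+O_p(t_n^2).\tag{S7}$$
For $w=1$, the left side is $\mathbb P_nR_1$ and the first term on the right is $\mathbb P_nR_1+O_p(n^{-1/2})$. Also $D_1(\Delta)=-\hat s\,\bar rE\{1/\alpha(Y)\}+O_p(r_n)$. Hence $\hat s=O_p(r_n)$.

Now take $w=u-\theta$ in (S7) and use the equation for $\hat s$. This gives
$$(\hat\phi-\phi)\mathbb P_nR_1=\mathbb P_n\{e(Y_1)H(\alpha)-(\phi-\theta)R_1\}+D(\Delta)+O_p(r_n^2).\tag{S8}$$

*Step 3: the effect of estimating $\alpha$.* By (4.1), (ii) and (S6),
$$D(\Delta)=B(\Delta,\xi)=\hat B(\Delta,\xi_K)+O_p(r_n^2).$$
By the normal equations,
$$\hat B(\Delta,\xi_K)=\hat L(\xi_K)-\hat B(\alpha,\xi_K)=-\mathbb P_n\{(R_3-\hat\rho)\xi_K(Y_1)H(\alpha)\}.$$
Replacing $\hat\rho$ by $\rho$ changes this by $o_p(n^{-1/2})$, because $E\{\xi(Y_1)H(\alpha)\}=0$. Then replacing $\xi_K$ by $\xi$ changes it by a term with mean zero, by (3.3), and variance $O(\epsilon_K^2/n)$. So the right side of (S8) is $\bar r\,\mathbb P_n\psi+o_p(n^{-1/2})$.

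Since $E\{\alpha(Y)e(Y)\}=\phi-\theta$ and $E\{\alpha(Y)\xi(Y)\}=0$, equation (3.2) gives $E(\psi\mid Z)=0$. The expansion follows, and the central limit theorem across interviewers gives the normal limit.

*Step 4: the variance.* Define
$$\hat\theta=\frac{\mathbb P_n\{u(Y_1)H(\hat\alpha)/\hat\alpha(Y_1)^2\}}{\mathbb P_n\{H(\hat\alpha)/\hat\alpha(Y_1)^2\}},$$
which is consistent and makes the plug-in functional $\hat D$ vanish on constants. Let $\hat\xi$ solve the sample version of (4.1) in $\mathcal A_K$.

By (S5) and the uniform consistency of $\hat\alpha$, both $\hat D-D$ and $\hat B-B$ tend to zero in norm on $\mathcal A_K$, in probability. The lower bound on $\hat B$ and the normalization of $\hat\xi$ then give $\|\hat\xi-\xi_K\|=o_p(1)$. By (S5) again, $\mathbb P_n(\hat\psi-\psi)^2=o_p(1)$. Jensen's inequality transfers this to the within-interviewer averages, so their sample variance converges in probability to $V$. ∎

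### Proof of Proposition 2

The top-degree part of $MP_{yy'}$ is a nonzero multiple of $p_yp_{y'}M$. These monomials are distinct, so the components of $U$ are linearly independent. Every value of $N$ has positive probability, so $\Omega$ is nonsingular.

Let $E(T\mid Z)=0$. Subtract multiples of the $MP_{yy'}$ from the polynomial corresponding to $T$, in decreasing order of degree. What remains is a linear combination of $1$ and the pure powers $p_y^j$, $1\le j\le m$.

Since $p_y=f_y\alpha_y/(\alpha_y+C)$, the remainder is a rational function of $C$ whose numerator has degree at most $\ell m$. It vanishes at $\ell m+1$ points, and hence identically. The poles $-\alpha_y$ are distinct, so uniqueness of partial fractions makes every coefficient zero. This proves the claim about the basis.

The scores for the law of $Q$ are the functions $E\{a(Q)\mid N\}$, with $a$ bounded and of mean zero. They form a finite-dimensional, and hence closed, space. Its orthocomplement among mean-zero functions is $\{T:E(T\mid Q)=0\}$, which is the span of $U$.

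Differentiating $E_\vartheta\{U(N;\vartheta)\}=0$ shows that the projection of the score for $\vartheta$ on this span is $-\Lambda^T\Omega^{-1}U$. The efficient information is therefore $\Lambda^T\Omega^{-1}\Lambda$.

Suppose that $\Lambda\dot\vartheta=0$. Then the score in direction $\dot\vartheta$ equals a score for the law of $Q$. So there is a path with velocity $\dot\vartheta$ along which the law of $N$ has derivative zero. But Result 1(b) expresses $\vartheta$ as a smooth function of the law of $N$, through a linear system that is nonsingular modulo constants and a scalar equation with nonzero derivative. Hence $\dot\vartheta=0$, and the information is nonsingular.

Finally, the proof of Proposition 1 with $K=\ell$ and $\epsilon_K=0$ gives $\hat\vartheta-\vartheta=O_p(n^{-1/2})$. Taylor expansion of $U$ shows that the one-step estimator has influence function $-(\Lambda^T\Omega^{-1}\Lambda)^{-1}\Lambda^T\Omega^{-1}U$, which is the efficient one. ∎
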